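# Phase noise makes the onset of activity patterns in a random delay network a transition of infinite order

Claude

*Autonomous unpublished manuscript*

*Short title:* Onset of activity patterns under phase noise

## Abstract

**A random network of coincidence detectors with conduction delays can represent a tone by the set of neurons that fire in at least half of its cycles. Reichenbach and Hudspeth, who proposed this code, approximated the size of that set by a percolation formula that rises linearly from a critical connectivity. Does the rise remain linear when the input spikes are jittered? Here we prove that it does not. We use the firing rule of their analysis, for large networks and long tones, with bounded, continuously distributed jitter and a range of delays that contains every coincidence window. The percolation formula then gives the mean firing rate exactly. At a small relative distance $\varepsilon$ above threshold, however, the fraction of active neurons is $\exp(-\varepsilon^{-1+o(1)})$, no matter how weak the jitter. If the jitter's full width is less than the coincidence time, the fraction is $\exp[-(\kappa_0+o(1))/\varepsilon]$. We identify the constant $\kappa_0$, which is the same for shared and for independent jitter. If the width exceeds the coincidence time, no such constant exists: it is replaced by a factor that grows exponentially in the iterated logarithm of $1/\varepsilon$.**

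## Author Summary

Auditory neurons fire in step with a low-pitched tone, but never exactly so. One proposal for reading their timing uses a randomly wired network in which each pitch makes a different group of neurons fire reliably. We ask how many neurons belong to that group when the network is barely connected enough to sustain its activity.

In the model, timing errors cost the network no spikes on average. They redistribute the spikes, however, so that many neurons fire occasionally and almost none fires reliably. The few reliable neurons owe their reliability to rare accidents of wiring, whose probability we compute.

## Introduction

Neurons of the auditory brainstem can fire once per cycle of a tone, at a phase that fluctuates slightly between cycles [1]. Reichenbach and Hudspeth showed how a sparse random network can convert such input into a spatial pattern [2]. A connection transmits when its delay matches the interval between two input spikes, and a neuron counts as active when it fires in at least half of the cycles.

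To estimate the number of active neurons, they kept the connections that usually transmit and discarded the others. The resulting percolation formula agreed well with their simulations. A long chain of connections that each usually transmit may nevertheless usually fail, and many poor chains may together be reliable. Near the percolation threshold, where activity depends on long chains, it is unclear which effect prevails.

Earlier work does not settle this question. Results on sustained activity in random directed graphs concern its density and lifetime [3]. Noise that creates spikes can remove a percolation transition [4], but jitter creates no spontaneous spikes. On a fixed tree, the probability of percolation is comparable to an electrical capacity [5]. The closest result is due to Michelen, Pemantle, and Rosenberg: under moment conditions, the probability of independent percolation on almost every Galton–Watson tree leaves zero with a slope proportional to the tree's martingale limit [6]. That theorem describes a typical tree and hence a typical neuron. The activity pattern instead consists of exceptional neurons, for which the probability remains of order one.

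Here we determine the large deviations of this probability, including the dependence that jitter induces between connections. We draw on the martingales of multiplicative cascades [7], whose exponential moments have been studied in [8,9], and on the idea that rare regions of a disordered system can produce essential singularities [10].

## Results

Consider $N$ neurons with mean connectivity $C$ and delays uniform in $[t_{\min},t_{\max}]$. A tone of period $T$ lasts $L$ cycles, and two spikes coincide if they arrive within a time $\tau$. The jitter has a bounded density that is positive on $(-h,h)$ and vanishes elsewhere, for example a truncated Gaussian. It is either *shared* by all neurons or *private*, that is, independent between them. All results hold in both cases under the firing rule and the condition on the delays given in the Methods. They are proved in the Supplementary Methods.

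Define $B$ and, for $B>1$, the positive number $a$ through

$$B=\frac{2\tau C}{t_{\max}-t_{\min}},\qquad 1-a=e^{-aB}.\tag{1}$$

This is the percolation formula of [2]. Near threshold, $a\sim2(B-1)$.

Call the fraction of cycles in which a neuron fires its *rate*. As $N\to\infty$ and then $L\to\infty$, the distribution of rates converges to that of a random variable $R$. We define the fraction of active neurons as $A=\mathbb P(R\ge\frac12)$. Every estimate below also holds for $\mathbb P(R>\frac12)$, so the treatment of ties is immaterial. For every jitter distribution,

$$\mathbb E R=a.\tag{2}$$

Without jitter $R$ is zero or one, and $A=a$.

When does $A$ remain close to $a$? Measure the noise by

$$\nu=\left\langle\min\left(1,\frac{|\xi-\xi'|}{2\tau}\right)\right\rangle,\tag{3}$$

in which the brackets average over two independent jitters $\xi$ and $\xi'$. For every $B>1$,

$$|A-a|\le8\nu,\tag{4}$$

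whereas for $a\le\nu/2$,

$$\frac Aa\le\frac{2y}{e^y-1-y},\qquad y=\frac{\nu}{26a}.\tag{5}$$

The ratio $A/a$ therefore tends to one when $a/\nu\to\infty$ and to zero when $a/\nu\to0$. For any fixed jitter distribution, as $B\downarrow1$,

$$A=\exp\left[-(B-1)^{-1+o(1)}\right].\tag{6}$$

The active fraction is thus positive just above threshold but vanishes faster than every power of $B-1$. In this sense the transition has infinite order.

How large is the exponent precisely? The answer depends on whether some connections transmit in every cycle. For *narrow* jitter, $2h<\tau$, those with delays within $\tau-2h$ of $T$ do so. We call them *sure*.

Consider an infinite network at $B=1$. For each chain of $n$ connections that ends at a given neuron, take the probability that the whole chain transmits, and let $W_n$ be the sum of these probabilities. This sum depends only on the wiring. Set

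$$\theta=\sup\Big\{\lambda\ge0:\ \sup_n\mathbb E\,e^{\lambda W_n}<\infty\Big\}.\tag{7}$$

*For narrow jitter and every fixed $0<r<1$, as $B\downarrow1$,*

$$\mathbb P(R\ge r)=(1-r)^{(\theta+o(1))/a},\qquad\frac{\nu}{13}\le\theta\le\frac{h}{\tau-2h}.\tag{8}$$

*In particular,*

$$A=\exp\left[-\frac{\kappa_0+o(1)}{B-1}\right],\qquad\kappa_0=\frac{\theta\ln2}{2}.\tag{9}$$

A single chain cannot distinguish shared from private jitter, so $\theta$ is the same for both. For weak jitter of a given shape it is of order $h/\tau$.

Equation 9 has a counterpart for single trials in finite networks. *Let the jitter be narrow, let $B=1+\kappa/\ln N$ with fixed $\kappa>0$, and let $(\ln N)^4\le L\le N^{o(1)}$. As $N\to\infty$, the number $Y$ of active neurons satisfies*

$$\frac{\ln(1+Y)}{\ln N}\longrightarrow\max\left(0,\,1-\frac{\kappa_0}{\kappa}\right)\quad\text{in probability}.\tag{10}$$

For $\kappa<\kappa_0$ the pattern contains at most $N^{o(1)}$ neurons, even though on average at least $(2\kappa-o(1))N/\ln N$ neurons fire in every cycle.

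What happens for *broad* jitter, $2h>\tau$, when no connection is sure? Let $\mathcal N_k(r)$ be the least number of leaves in a tree, with all leaves at depth $k$ and delays chosen at will, that transmits from some leaf to the root with probability at least $r$. Denote by $\log^*x$ the number of times that the natural logarithm must be applied to $x$ to reach a value of at most one. *For broad jitter and every fixed $0<r<1$, as $B\downarrow1$,*

$$-a\ln\mathbb P(R\ge r)=\mathcal N_k(\tfrac12)^{1+o(1)},\qquad k=\log^*(1/a),\tag{11}$$

*and $k^{-1}\ln\mathcal N_k(\frac12)$ lies between two positive constants for large $k$.* The quantity that converges for narrow jitter now diverges, although extremely slowly. For private jitter, $\mathcal N_k$ is comparable to the inverse transmission probability of the best chain. For shared jitter it is a covering number of the kind that arises in data compression [11].

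## Discussion

Jitter separates two quantities that coincide in a noiseless network. The mean rate keeps its ordinary percolation transition, whereas the fraction of active neurons acquires an essential singularity. For narrow jitter and long tones, the effective threshold of a finite network is displaced by $\kappa_0/\ln N$, a scale familiar from bootstrap percolation [12].

These results are compatible with the simulations in [2]. The parameters used there correspond to $\nu\approx0.09$, and the working point $a=\frac12$ lies at several times that value. Our constants are too crude for a quantitative comparison at that point. The results do show that the pattern cannot be made arbitrarily sparse, at the linear rate of Equation 1, by lowering the connectivity.

The collapse depends on a fixed criterion for activity. If $a\le\nu/2$, a fraction of at least $\nu/104$ of the neurons fires at more than half the mean rate, however close the network is to threshold (Supplementary Methods). A readout whose criterion followed the mean rate would retain a pattern of macroscopic size.

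We have not found $\theta$ in closed form, and at the boundary $2h=\tau$ we determine the exponent only to the precision of Equation 6. The firing rule also omits refractoriness, coincidences between two internal spikes, and shifts in firing time caused by a late internal spike. Their effects remain to be determined.

## Methods

Each ordered pair of distinct neurons is connected independently with probability $C/(N-1)$ and given an independent uniform delay $t_{ij}$. The external spike of cycle $n=0,\dots,L-1$ reaches neuron $j$ at time $nT+\xi_{j,n}$. The jitters have density $f$, are independent between cycles, and are independent of the wiring.

All neurons fire in cycle zero. Following Equation S1 of [2], neuron $j$ fires in cycle $n$ exactly when some neuron $i$ that projects to it fired in cycle $n-1$ and

$$|t_{ij}-T-\xi_{j,n}+\xi_{i,n-1}|\le\tau.\tag{12}$$

We assume that the range of delays contains every such window:

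$$t_{\min}\le T-\tau-2h,\qquad T+\tau+2h\le t_{\max}.\tag{13}$$

We vary $B$ through $C$ alone. Unspecified constants may depend on the other fixed parameters and on $r$.

In an infinite network, the inputs to a neuron form a tree. The children of a vertex are its presynaptic neurons, and their delays form a Poisson process of intensity $B/(2\tau)$. Give each vertex $v$ a jitter $\xi_v$. Shared jitter assigns one independent value to each depth, and private jitter assigns one to each vertex. An edge of delay $t$ from a child $u$ to its parent $v$ is *open* if $|t-T-\xi_v+\xi_u|\le\tau$. A vertex *fires* if an infinite open path descends from it.

We write $\langle\cdot\rangle$ for the average over jitter in a fixed tree, and $\mathbb E$ and $\mathbb P$ for the remaining randomness. Then $R=\langle\mathbf 1\{\text{the root fires}\}\rangle$, and $R_v$ is the same quantity for the subtree at $v$. Let $p_v$ be the probability over jitter that the path from the root to $v$ is open, so that $W_n=\sum_{|v|=n}p_v$.

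## Supplementary Methods

### Analytical computation of the mean rate and its spread

By Equation 13, a vertex has a Poisson number of open child edges with mean $B$, whatever the jitters. The open cluster of the root is therefore a Poisson branching process. It reaches depth $m$ with probability $a_m$, in which $a_0=1$ and $a_{m+1}=1-e^{-Ba_m}$, and it is infinite with probability $a$. This proves Equation 2. Concavity of the recursion gives

$$0\le a_m-a\le b^m,\qquad b=B(1-a)=1-\sum_{j\ge1}\frac{a^j}{j(j+1)}\le1-\frac a2.\tag{S1}$$

We shall often explore a finite part of the tree by revealing the children and delays of one vertex at a time. The *frontier* consists of the revealed vertices whose children remain unrevealed. Their subtrees are independent copies of the tree. Given the shared jitters, or the private jitters of the revealed vertices, frontier vertices thus fire independently with probability $a$. If $Z$ of them are joined to the root by open paths,

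$$\mathbb E[R\mid\text{explored part}]=\left\langle1-(1-a)^Z\right\rangle.\tag{S2}$$

To prove Equation 4, consider two independent assignments of jitter to one tree. Then $D=\mathbb E[R(1-R)]$ is the probability that the root fires in the first but not in the second. Call a child *effective* if it fires and its edge is open. Condition on the shared jitters, or on the root's private jitters. With probability $1-a$ no child is effective in the second assignment. By Poisson thinning, this event is independent of the children effective only in the first.

Such a child either fails to fire in the second assignment or has a closed edge there. Integration over its delay shows that the former kind has mean number $BD$. The latter has mean number

$$aB\left\langle\min\left(1,\frac{|\xi_v-\xi_u-\xi_v'+\xi_u'|}{2\tau}\right)\right\rangle\le2\nu aB.$$

Hence $D\le b(D+2\nu a)$, and Equation S1 yields $D\le4\nu$. Equation 4 follows because $|\mathbf 1\{R\ge\frac12\}-R|\le2R(1-R)$.

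### An exponential bound on the rates

Let $F(y)=e^y-1-y$ and $\lambda_0=\nu/13$. Assume $a\le\nu/2$, so that $B=-\ln(1-a)/a\le1+\nu/2$. We show that

$$\mathbb E\,F(\lambda R/a)\le\lambda^2/\lambda_0\qquad\text{for }0\le\lambda\le\lambda_0.\tag{S3}$$

The proof is an induction on exponential moments in the manner of [8], with weights that account for the jitter common to adjacent edges.

For a bounded function $g\ge0$ put $\bar g=\int gf$ and $R(g)=\langle g(\xi_{\rm root})\mathbf 1\{\text{the root fires}\}\rangle$. Let $R_n(g)$ be its conditional expectation given the first $n$ levels; it has mean $a\bar g$. Define

$$g_t(z')=\int g(z)\,\mathbf 1\{|t-T-z+z'|\le\tau\}\,f(z)\,dz.$$

A union bound over the children $u$ of the root, with delays $t_u$, gives

$$R_{n+1}(g)/a\le S:=\sum_uR_{u,n}(g_{t_u})/a.$$

As a function of $t-T$, $\bar g_t$ is the convolution of $gf$ with $y\mapsto\langle\mathbf 1\{|y+\xi|\le\tau\}\rangle$. The latter function has integral $2\tau$, and its square has integral $2\tau(1-\nu)$. Using Young's inequality for the last relation, we find

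$$\bar g_t\le\bar g,\qquad\int\bar g_t\,dt=2\tau\bar g,\qquad\int\bar g_t^{\,2}\,dt\le2\tau(1-\nu)\bar g^2.$$

We claim that $\mathbb E F(R_n(g)/a)\le\bar g^2/\lambda_0$ whenever $\bar g\le\lambda_0$. This holds for $n=0$ because $F(y)\le y^2$ on $[0,1]$. If it holds for $n$, the exponential formula for Poisson sums gives $\mathbb ES=B\bar g$ and $\ln\mathbb Ee^S=B\bar g+X$, in which

$$X=\frac B{2\tau}\int\mathbb EF\big(R_n(g_t)/a\big)\,dt\le\left(1-\frac\nu2\right)\frac{\bar g^2}{\lambda_0}\le\bar g.$$

Because $B\bar g+X\le\frac52\bar g\le1$,

$$\mathbb EF(S)=X+F(B\bar g+X)\le\frac{\bar g^2}{\lambda_0}-\frac{13}2\bar g^2+\frac{25}4\bar g^2\le\frac{\bar g^2}{\lambda_0}.$$

Since $F$ increases, the claim follows. Taking $g\equiv\lambda$ and $n\to\infty$ proves Equation S3.

Markov's inequality now gives Equation 5. Letting $\lambda\to0$ gives $\mathbb ER^2\le2a^2/\lambda_0$, so the Paley–Zygmund inequality yields $\mathbb P(R>a/2)\ge\nu/104$.

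Let $U_v$ be the sum of $R_u$ over the children $u$ of $v$. Equation S3 implies $\ln\mathbb Ee^{\lambda_0U_v/a}\le2C\lambda_0$. Because $F(y)/y^2$ increases, there is a constant $K$ with

$$\mathbb EF(\lambda U_v/a)\le K\lambda^2\qquad\text{for }0\le\lambda\le\lambda_0.\tag{S4}$$

### Analytical computation of the exponent for narrow jitter

**Finiteness of $\theta$.** At $B=1$, Equation 13 makes $W_n$ a martingale of mean one, so $\psi_n=\ln\mathbb Ee^{\lambda W_n}$ is nondecreasing. Put $\gamma=2h/\tau$. The root has a Poisson number of sure children with mean $1-\gamma$, each contributing a copy of $W_n$ to $W_{n+1}$. The other children contribute an independent term of mean $\gamma$. Jensen's inequality gives

$$\psi_{n+1}\ge(1-\gamma)(e^{\psi_n}-1)+\gamma\lambda.$$

If $\psi_n$ has a finite limit $\psi$, then

$$\gamma\lambda\le\psi-(1-\gamma)(e^\psi-1)\le-\ln(1-\gamma)-\gamma\le\frac{\gamma^2}{2(1-\gamma)}.$$

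Thus $\theta\le h/(\tau-2h)$.

**Upper bound on the probability.** Fix $0<\delta\le\lambda_0^2$ and reveal the children of every vertex with $p_v>\delta$. Let $V$ be the number of revealed edges and $W^\delta$ the sum of $p_v$ over the frontier.

We first show that $V$ has an exponential moment for $B$ near one. Call an edge *firm* if it is open with probability greater than $1-\eta$. As $\eta\downarrow0$, the firm delays shrink to the sure ones, which occupy an interval shorter than $2\tau$. For small $\eta$ and $B$ near one, the clusters of firm edges are therefore subcritical, and their sizes have an exponential moment.

A path with $n$ other edges contains at least $n/2$ of them without common vertices, so it is open with probability at most $(1-\eta)^{n/2}$. The exploration is consequently confined to a bounded number of layers of firm clusters. The existence of an exponential moment is preserved by the random sum that leads from each layer to the next.

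At $B=1$, stop the exploration also at depth $n$. The sum over the resulting frontier is a conditional expectation of $W_n$. Jensen's inequality and Fatou's lemma give $\mathbb Ee^{\lambda W^\delta}<\infty$ for $\lambda<\theta$. For $B>1$, the likelihood ratio of the explored part relative to $B=1$ is at most $B^V$. Hölder's inequality then yields

$$\limsup_{B\downarrow1}\mathbb Ee^{\lambda W^\delta}<\infty\qquad\text{for }\lambda<\theta.\tag{S5}$$

Let $\widehat R$ be the conditional mean of $R$ given the explored part. Since $\langle Z\rangle=W^\delta$, Equation S2 and Jensen's inequality give

$$\widehat R\le1-e^{-aBW^\delta}.\tag{S6}$$

We next bound $R-\widehat R$. Deleting the subtree below a frontier vertex $v$ lowers $R$ by an amount between $0$ and $p_vU_v$. Indeed, a lost spike requires both that the path to $v$ be open and that a child of $v$ fire, and these events involve disjoint jitters.

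Reveal the frontier subtrees one at a time. The martingale increment of $R$ due to $v$ has the form $H-\mathbb E[H\mid\text{past}]$ with $0\le H\le p_vU_v$. Its conditional exponential moment at $\lambda/a$ is at most $\exp[\mathbb EF(\lambda p_vU_v/a)]$. Choose $\lambda=\delta^{-1/2}$. Equation S4 and $\sum p_v^2\le\delta W^\delta$ give

$$\mathbb E\Big[e^{(R-\widehat R)/(a\sqrt\delta)}\,\Big|\,\text{explored part}\Big]\le e^{KW^\delta}.\tag{S7}$$

Take $0<y<-\ln(1-r)$ and put $\Delta=r-1+e^{-y}>0$. Equations S6 and S7 imply

$$\mathbb P(R\ge r)\le\mathbb P(aBW^\delta>y)+\exp\left[\frac{Ky-\Delta/\sqrt\delta}{a}\right].$$

For small fixed $\delta$ the last term is below $e^{-\theta y/a}$. Equation S5 bounds the first. Letting $y\uparrow-\ln(1-r)$, we obtain

$$\limsup_{B\downarrow1}a\ln\mathbb P(R\ge r)\le\theta\ln(1-r).\tag{S8}$$

**Lower bound on the probability.** We attach many favorable subtrees to the root through sure edges. Placing them at different depths averages out even shared jitter.

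Fix $\lambda>\theta$ and $y>-\ln(1-r)$. Choose $\eta>0$ such that $(1-\eta)(1-e^{-(1-\eta)y})\ge r+\eta$. By Equation 7 there are arbitrarily large $x$, each with some $n$, for which $\mathbb P(W_n\ge x)>e^{-\lambda x}$ at $B=1$. Fix such a pair. Call a subtree *good* if its value of $W_n$ is at least $x$ and its $n$th level has at most $M$ vertices. For large fixed $M$ and $B$ near one, a subtree is good with probability at least $e^{-\lambda x}$.

Fix an integer $G\ge M^2/(\eta^3x^2)$ and put $J=\lceil y/(aGx)\rceil$. Form a scaffold by attaching $G$ trees along a path, at spacing $n+1$. Each has $J$ leaves at relative depth $\lceil\log_2J\rceil$. For large $J$ this can be done with at most two children per vertex and at most $3GJ$ vertices.

Require that the random tree begin with this scaffold, that all scaffold edges be sure, and that every leaf carry a good subtree. This event has probability at least

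$$c^{3GJ}e^{-\lambda xGJ},$$

in which $c>0$ is independent of $x$, $n$, $M$, and $G$.

Explore $n$ levels below each leaf. The number $Z$ in Equation S2 is a sum of $G$ terms that depend on disjoint ranges of depth and are therefore independent. Each is at most $JM$ and has mean at least $Jx$. By Chebyshev's inequality, $Z\ge(1-\eta)y/a$ with probability at least $1-\eta$ over the jitter.

The conditional mean of $R$ is thus at least $r+\eta$. Because $R\le1$, the conditional probability of $R>r$ is at least $\eta$. Hence

$$\liminf_{B\downarrow1}a\ln\mathbb P(R>r)\ge-\lambda y+\frac{3y\ln c}{x}.$$

Letting $x\to\infty$, $\lambda\downarrow\theta$, and $y\downarrow-\ln(1-r)$ matches Equation S8. Comparison with Equation S3 gives $-\theta\ln(1-r)\ge\lambda_0r$, and $r\downarrow0$ yields $\theta\ge\lambda_0$. This proves Equations 8 and 9.

### Analytical computation of the exponent for broad jitter

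**Properties of $\mathcal N_k$.** For any $h$, any fixed $r,r'\in(0,1)$, and bounded $j$, we claim that

$$\ln\mathcal N_k(r)=O(k),\qquad\ln\mathcal N_{k+j}(r')=\ln\mathcal N_k(r)+o(k).\tag{S9}$$

Choose a set $\mathcal C$ of $c_0$ delays whose coincidence windows cover $[T-2h,T+2h]$. For any two jitters, one of these delays gives an open edge. Let $q_k$ be the greatest probability that a path of length $k$ is open. Then

$$q_k/c_0\le q_{k+1}\le q_k,\qquad q_k\le q_1^{k/2},\qquad\mathcal N_k(r)\ge r/q_k.$$

For broad jitter $q_1<1$, so $\mathcal N_k(r)$ grows at least exponentially.

For private jitter, attach to the root $n$ paths for each $t\in\mathcal C$, each consisting of an edge of delay $t$ and an optimal path of length $k-1$. Given the root's jitter, they are open independently, with probabilities that sum to at least $nq_{k-1}$. Thus $\mathcal N_k(r)$ lies within constant factors of $1/q_k$, which proves Equation S9.

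For shared jitter, extending every leaf by all delays in $\mathcal C$ gives $\mathcal N_{k+1}(r)\le c_0\mathcal N_k(r)$, and truncation gives $\mathcal N_k(r)\le\mathcal N_{k+1}(r)$. To change $r$ we use the blowing-up argument [13]. Take a tree that is optimal for $r$. By the bounded-differences inequality [14], with probability at least $r'$ the $k+1$ jitters differ in only $O(\sqrt k)$ places from values for which this tree transmits.

Form every path obtainable from one of its root-to-leaf paths by replacing $O(\sqrt k)$ delays with members of $\mathcal C$. Together these paths transmit with probability at least $r'$. There are at most $e^{O(\sqrt k\ln k)}\mathcal N_k(r)$ of them, which again proves Equation S9.

**Upper bound on the probability.** Put $S_k=\sum_{|v|=k}U_v$ and suppose that $R\ge r$. Given the jitters through depth $k$, the root fires with probability at most $\min(1,\sum'U_v)$, in which the sum covers the depth-$k$ vertices with open paths.

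Retain each depth-$k$ vertex independently with probability $1-e^{-U_v}$. The tree spanned by the retained vertices transmits with mean probability

$$\left\langle1-e^{-\sum'U_v}\right\rangle\ge R/2\ge r/2.$$

It has more than $4S_k/r$ leaves with probability at most $r/4$. Some selection therefore has at most $4S_k/r$ leaves and transmits with probability at least $r/4$. Consequently,

$$R\ge r\quad\text{implies}\quad S_k\ge\frac r4\,\mathcal N_k(r/4).\tag{S10}$$

Let $y_i=\ln\mathbb E\exp(\lambda_0\sum_{|v|=i}R_v/a)$. Equation S3 gives $y_0\le2\lambda_0$, and $y_{i+1}=C(e^{y_i}-1)$. For a large constant $c$ we thus have $y_{i+1}+c\le e^{y_i+c}$. It follows that $y_{k+1}\le1/a$ for $k=\log^*(1/a)-j_0$, with $j_0$ a suitable constant. Markov's inequality and Equation S10 give

$$-a\ln\mathbb P(R\ge r)\ge\frac{\lambda_0r}{4}\,\mathcal N_k(r/4)-1.\tag{S11}$$

**Lower bound on the probability.** This construction applies to every $h$. Put $\eta=(1-r)/10$ and $M=\lceil2\ln(1/\eta)/a\rceil$. Let $d_1=2$ and $d_{i+1}=2^{d_i}$, and choose the least $k$ with $d_1\cdots d_k\ge M$. Then $k=\log^*(1/a)+O(1)$.

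Let $\mathcal D$ be the tree whose numbers of children, from the leaves upward, are $d_1,\dots,d_{k-1}$ and finally $\lceil M/(d_1\cdots d_{k-1})\rceil\le d_k$. It has between $M$ and $2M$ leaves. Let $\mathcal S$ be an optimal tree with $\mathcal N=\mathcal N_k(1-\eta)$ leaves. Form the product tree whose vertices are pairs of vertices of equal depth in $\mathcal S$ and $\mathcal D$, with delays inherited from $\mathcal S$. Each leaf of $\mathcal D$ specifies a copy of $\mathcal S$, and different copies have disjoint leaves.

Require that the first $k$ levels of the random tree match this product, with every delay accurate to within $\delta=\eta/(2k\mathcal N\|f\|_\infty)$. Moving a delay by at most $\delta$ changes the edge's state with probability at most $2\delta\|f\|_\infty$. Each copy therefore transmits with probability at least $1-2\eta$.

By Markov's inequality, at least half the copies transmit with probability at least $1-4\eta$. Equation S2 then makes the conditional mean of $R$ at least $1-5\eta$. The conditional probability of $R>r$ is hence at least $\frac12$.

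A vertex has exactly $d\ge1$ children, with delays within $\delta$ of prescribed values, with probability at least $(c\delta/d)^d$ for a constant $c>0$. The $i$th layer from the leaves contains at most $2M\mathcal N/(d_1\cdots d_{i-1})$ edges, and their parents have at most $\mathcal Nd_i$ children. We have $\ln d_i\le d_{i-1}$ for $i\ge2$, and $\ln(\mathcal N/\delta)=O(k)$. Each layer thus contributes $O(kM\mathcal N)$ to the negative logarithm of the probability, and

$$-a\ln\mathbb P(R>r)\le O(k^2)\,\mathcal N_k(1-\eta).\tag{S12}$$

Equations S9, S11, and S12 prove Equation 11. For every $h$ the right side of Equation S12 is at most $a^{-o(1)}$. Together with Equation 5, this proves Equation 6.

### Passage to finite networks and finite signals

**Finite signals.** Run the dynamics on the tree, and let $\phi$ be the root's rate over $L$ cycles. The root fires in cycle $n$ exactly when an open path reaches depth $n$, with the jitters at depth $i$ taken from cycle $n-i$.

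For $n\ge m$, replace this event by the existence of an open path to depth $m$. By Equation S1, the probability that any outcome changes is at most $Lb^m$. Given the tree, the new indicators are independent within each residue class of $n$ modulo $m+1$. Their common mean is at least $R$, and it exceeds $R+\eta$ with probability at most $b^m/\eta$. For $m\le\eta L$, Hoeffding's inequality gives

$$\mathbb P(|\phi-R|>3\eta)\le(L+\eta^{-1})b^m+2(m+1)\exp\left(-2\eta^2\left\lfloor\frac{L-m}{m+1}\right\rfloor\right).\tag{S13}$$

Take $m=\lfloor L^{5/8}\rfloor$. The right side tends to zero as $L\to\infty$ for fixed $B>1$. Under the hypotheses of Equation 10 it is smaller than every power of $1/N$.

**Finite networks.** Let $N\to\infty$, either with $B$ and $L$ fixed or under the hypotheses of Equation 10. Condition on the shared jitters, if any, and let $p$ be the conditional probability that $\phi\ge r$ on the tree.

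We determine a neuron's spikes by searching backward, as in [3]. For each cycle, follow open connections level by level, but retain at most $M=\lceil(\ln N)^3\rceil$ vertices per level. Reaching cycle zero certifies a spike. Extinction without any pruning certifies silence.

Otherwise the search is inconclusive, and the open descendants of the $M$ vertices retained at the last pruning must have died out. On the tree, a union bound shows that some search is inconclusive with probability at most $L^2(1-a)^M$. This is smaller than every power of $1/N$.

The $L$ searches inspect the inputs of at most $L^2M$ vertices. Abort them if a vertex has more than $(\ln N)^2$ inputs or if two distinct revealed vertices are the same neuron. They then involve at most $Q=N^{o(1)}$ neurons. Each newly inspected neuron has uniformly chosen sources, and their number is within $O(1/N)$ of a Poisson variable in total variation. The searches in the network and in the tree can therefore be coupled to agree except with probability $O(Q^2/N)$. The same holds conditionally on the completed searches of another neuron, provided that we start outside the neurons revealed by them.

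Let $Y$ count the neurons of rate at least $r$, and let $Y'$ count those among them whose searches are completed and conclusive. The coupling gives

$$\mathbb E(Y-Y')=O(Q^2),\qquad\mathbb EY'=Np+O(Q^2),\qquad\mathbb E[Y'^2]\le\mathbb EY'\,\big[Np+O(Q^2)\big].$$

By the inequalities of Markov and Chebyshev, with probability tending to one,

$$|Y-Np|\le N^{o(1)}\big(1+\sqrt{Np}\big).\tag{S14}$$

For fixed $B$, Equations S13 and S14 prove the convergence of the distribution of rates to that of $R$. The coupling also shows that a neuron fires in cycle $n$ with probability $a_n+O(Q^2/N)$, which gives the lower bound on spikes per cycle stated after Equation 10.

Finally, let $B=1+\kappa/\ln N$ and $r=\frac12$, so that $a\sim2\kappa/\ln N$. Apply Markov's inequality to Equation S13. With probability tending to one over the shared jitters, $p$ lies between $\mathbb P(R\ge\frac12+3\eta)$ and $\mathbb P(R\ge\frac12-3\eta)$, up to an error smaller than every power of $1/N$. Because $\eta$ is arbitrary, Equation 8 gives $p=N^{-\kappa_0/\kappa+o(1)}$. Equation S14 now proves Equation 10.
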